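# Why does DP-benevolence guarantee an FPTAS? A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Woeginger proved that every DP-benevolent optimization problem has a fully polynomial time approximation scheme (FPTAS). We give a short, self-contained proof under the original hypotheses, for both minimization and maximization.

DP-benevolence compares the states of a dynamic program in two ways, by closeness and by dominance. We observe that the union of these two relations is preserved by all transitions. The error analysis of the trimmed dynamic program then becomes a single induction, with no case distinction and no reference to undominated states.

**Keywords:** Approximation scheme; FPTAS; dynamic programming; trimming; dominance; simulation relation.

## 1 Introduction

Suppose that an optimization problem is solved exactly by a dynamic program with exponentially many states. We may then hope to give up a little precision in exchange for a polynomial running time. An algorithm that comes within a factor of $1+\varepsilon$ of the optimum, for any given $\varepsilon>0$ and in time polynomial in the input size and in $1/\varepsilon$, is a *fully polynomial time approximation scheme*, or FPTAS.

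A classical way to obtain such a scheme, going back to Ibarra & Kim [5], is to *trim* the state space: after every phase, only one state from each group of similar states survives. Woeginger [10] gave four conditions under which trimming succeeds, and called the problems that satisfy them *DP-benevolent*. His theorem covers the knapsack problem and many scheduling problems. Doerr, Eremeev, Neumann, Theile & Thyssen [3] later obtained a randomized scheme for DP-benevolent problems from an evolutionary algorithm. Other general constructions of FPTASs, with hypotheses of their own, are due to Mu, Lyu & Morihata [7], to Halman, Klabjan, Li, Orlin & Simchi-Levi [4], and to Alon & Halman [1]. We know of no earlier proof of the full theorem that is simpler than the one in [10], and we use that proof as our benchmark.

The main obstacle is that a transition may send two close states to states that are far apart, provided that one image dominates the other. So the natural induction hypothesis, that every exact state is close to a surviving state, is not preserved. The proof in [10] restricts this hypothesis to undominated states. It then needs an extremal argument to show that undominated states have undominated predecessors, a rule for composing closeness parameters, and a case distinction in the inductive step.

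In this paper we remove all of these steps. We call a pair of states a *link* if it is related in either of the two ways, by closeness or by dominance. Transitions map links to links, and every trimming step contributes one new link. Hence after $n$ phases, every exact state is joined to a surviving state by a chain of $n$ links. Along each link the objective value deteriorates by at most a small factor, and this is the whole error analysis.

The tools are not new. The algorithm is that of [10], except that we group numbers by their leading binary digits. This is ordinary floating-point truncation, used in approximation schemes for instance by Rizzi & Tomescu [9]. Our induction has the shape of the standard argument for exact dominance; see Proposition 1 in [3] and the thinning theorem of Bird & de Moor [2], which [7] extends to approximation. A relation that is preserved by transitions is a simulation in the sense of Milner [6], and it is well known that unions and compositions of simulations are simulations. Our contribution is to notice that this disposes of the interplay between closeness and dominance in Woeginger's theorem.

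**Organization of the paper.** Section 2 fixes the notation, and Section 3 states the theorem with all its hypotheses. Section 4 contains the complete proof, which relies on no result from the literature. Section 5 compares it with the original proof, and Section 6 concludes.

## 2 Notation and basic definitions

We write $\mathbb N=\{0,1,2,\dots\}$. A *quasi-linear order* is a reflexive and transitive relation $\preceq$ under which any two elements are comparable. A *maximum* of a set $Z$ is an element $z\in Z$ with $z'\preceq z$ for all $z'\in Z$. Under a quasi-linear order, a maximum of a finite non-empty set is found in one scan: we hold a candidate $z$ and replace it whenever we meet an element $z'$ with $z\preceq z'$.

A *degree-vector* is a vector $D=[d_1,\dots,d_\beta]\in\mathbb N^\beta$. For $\Delta>1$, two vectors $S=[s_1,\dots,s_\beta]$ and $S'=[s'_1,\dots,s'_\beta]$ in $\mathbb N^\beta$ are *$[D,\Delta]$-close* if

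$$\Delta^{-d_\ell}s_\ell\;\le\;s'_\ell\;\le\;\Delta^{d_\ell}s_\ell\qquad\text{for }\ell=1,\dots,\beta .$$

Without further qualification, *polynomial* means bounded by a polynomial in the input size. In [10] this size is measured by $n+\log\overline x$, where $n$ is the number of input vectors and $\overline x$ is the sum of their entries.

## 3 Formulation of the theorem

The definitions and conditions in this section are those of [10], and the conditions keep their numbers.

**Definition 3.1** *(DP-simple problems)*
An optimization problem is *DP-simple* if it has a dynamic program of the following form. An instance consists of vectors $X_1,\dots,X_n\in\mathbb N^\alpha$ written in binary, where $\alpha$ may depend on the instance. States are vectors in $\mathbb N^\beta$, where $\beta$ is a constant. There is a finite set $\mathcal F$ of transitions $F:\mathbb N^\alpha\times\mathbb N^\beta\to\mathbb N^\beta$, and each transition $F$ has a feasibility test $H_F:\mathbb N^\alpha\times\mathbb N^\beta\to\mathbb R$. Starting from a finite set $\mathcal S_0\subseteq\mathbb N^\beta$, the program forms the state spaces

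$$\mathcal S_k=\{F(X_k,S):\ F\in\mathcal F,\ S\in\mathcal S_{k-1},\ H_F(X_k,S)\le0\},\qquad k=1,\dots,n .$$

The optimal value $\mathrm{OPT}$ is the minimum, or for a maximization problem the maximum, of a function $G:\mathbb N^\beta\to\mathbb N$ over $\mathcal S_n$.

The four conditions refer to a degree-vector $D$ that does not depend on the instance, to a partial order $\preceq_{dom}$ on $\mathbb N^\beta$ called *dominance*, and to a quasi-linear order $\preceq_{qua}$ that extends $\preceq_{dom}$. We use the abbreviation

$$S\preceq_\Delta S'\quad:\Longleftrightarrow\quad S\text{ is }[D,\Delta]\text{-close to }S'\ \text{ and }\ S\preceq_{qua}S' .$$

The first three conditions are required for all $\Delta>1$, $F\in\mathcal F$, $X\in\mathbb N^\alpha$ and $S,S'\in\mathbb N^\beta$.

**Condition C.1** *(Transitions)*

(i) If $S\preceq_\Delta S'$, then $F(X,S)\preceq_\Delta F(X,S')$ or $F(X,S)\preceq_{dom}F(X,S')$.

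(ii) If $S\preceq_{dom}S'$, then $F(X,S)\preceq_{dom}F(X,S')$.

**Condition C.2** *(Feasibility)*
The inequality $H_F(X,S')\le H_F(X,S)$ holds (i) if $S\preceq_\Delta S'$, and (ii) if $S\preceq_{dom}S'$.

**Condition C.3** *(Objective)*
For some integer $g\ge0$ that depends only on $G$ and $D$:

(i) If $S\preceq_\Delta S'$, then $G(S')\le\Delta^gG(S)$ for minimization, and $G(S')\ge\Delta^{-g}G(S)$ for maximization.

(ii) If $S\preceq_{dom}S'$, then $G(S')\le G(S)$ for minimization, and $G(S')\ge G(S)$ for maximization.

**Condition C.4** *(Sizes and computability)*

(i) The functions $F$, $H_F$, $G$ and the relation $\preceq_{qua}$ are computable in polynomial time.

(ii) The number of transitions is polynomial.

(iii) The set $\mathcal S_0$ is computable in polynomial time.

(iv) All entries of the states in $\mathcal S_1\cup\dots\cup\mathcal S_n$ have polynomial binary length. In each coordinate $\ell$ with $d_\ell=0$, these states take only polynomially many different values.

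A DP-simple problem is *DP-benevolent* if Conditions C.1–C.4 hold for some choice of $D$, $\preceq_{dom}$ and $\preceq_{qua}$.

**Theorem 3.2** (Woeginger [10], Theorem 3.5)
*Every DP-benevolent optimization problem has an FPTAS.*

## 4 Proof of the theorem

We may assume that $0<\varepsilon\le1$. Let $b\ge0$ be the least integer with $2^b\ge 2gn/\varepsilon$, and fix $\Delta=1+2^{-b}$ for the whole section. Then

$$2^b\le 1+\frac{4gn}{\varepsilon}\qquad\text{and}\qquad\Delta^{gn}\le e^{\varepsilon/2}\le1+\varepsilon. \tag{1}$$

**The algorithm.** For $s\in\mathbb N$, let $\hat s$ arise from $s$ by keeping the $b+1$ leading binary digits and setting all later digits to zero. If no digit is cut off, then $\hat s=s$. If $j\ge1$ digits are cut off, then $s-\hat s<2^j$ and $\hat s\ge2^{b+j}$. In both cases,

$$\hat s\;\le\;s\;\le\;\Delta\hat s. \tag{2}$$

The *label* of a state is the vector obtained by replacing $s_\ell$ with $\hat s_\ell$ in every coordinate with $d_\ell\ge1$. By (2), states with equal labels are $[D,\Delta]$-close. The algorithm is given in Figure 1. It uses labels only for grouping, and it never rounds the states themselves.

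```
1  T_0 := S_0
2  For k = 1 to n do
3      U_k := { F(X_k,T) : F ∈ 𝓕, T ∈ T_{k-1}, H_F(X_k,T) ≤ 0 }
4      Group the states of U_k by their labels
5      Let T_k contain one ⪯_qua-maximum of every group
6  Output a state of T_n with the best value of G
```

*Figure 1: The trimmed dynamic program, with state spaces $\mathcal U_k$ and $\mathcal T_k$.*

By construction, $\mathcal T_k\subseteq\mathcal U_k\subseteq\mathcal S_k$ for $k=1,\dots,n$, and

$$\text{for every }U\in\mathcal U_k\text{ there is a }T\in\mathcal T_k\text{ with }U\preceq_\Delta T. \tag{3}$$

**Lemma 4.1** *The algorithm runs in time polynomial in the input size and in $1/\varepsilon$.*

**Proof.** Let $L\ge1$ be a common polynomial bound for the two quantities in C.4(iv), and consider the labels of the states in $\mathcal U_k\subseteq\mathcal S_k$. A coordinate with $d_\ell=0$ takes at most $L$ values. A coordinate with $d_\ell\ge1$ takes at most $2^{b+1}L$ values, since each has the form $m2^j$ with $0\le m<2^{b+1}$ and $0\le j<L$. Hence $|\mathcal T_k|\le(2^{b+1}L)^\beta$ for $k\ge1$, which by (1) is polynomial in the input size and in $1/\varepsilon$. The set $\mathcal T_0$ is covered by C.4(iii).

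Phase $k$ tests, computes, labels and sorts at most $|\mathcal F|\cdot|\mathcal T_{k-1}|$ states of polynomial length, and then scans each group once. Line 6 evaluates $G$ on $\mathcal T_n$. The claim now follows from C.4(i) and C.4(ii). ∎

**The error.** We merge closeness and dominance into one relation:

$$S\sqsubseteq S'\quad:\Longleftrightarrow\quad S\preceq_\Delta S'\ \text{ or }\ S\preceq_{dom}S' .$$

**Observation 4.2** *If $S\sqsubseteq S'$, then for all $F\in\mathcal F$ and $X\in\mathbb N^\alpha$:*

*(a) $F(X,S)\sqsubseteq F(X,S')$;*

*(b) $H_F(X,S')\le H_F(X,S)$;*

*(c) $G(S')\le\Delta^gG(S)$ for minimization, and $G(S')\ge\Delta^{-g}G(S)$ for maximization.*

**Proof.** Statements (a), (b) and (c) are read off from C.1, C.2 and C.3, respectively. For (c), note that $\Delta^g\ge1$ and $G\ge0$. ∎

**Lemma 4.3** *For every $k=0,\dots,n$ and every $S\in\mathcal S_k$, there is a chain*

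$$S=R_0\sqsubseteq R_1\sqsubseteq\dots\sqsubseteq R_k$$

*of vectors in $\mathbb N^\beta$ with $R_k\in\mathcal T_k$.*

**Proof.** For $k=0$ this holds because $\mathcal T_0=\mathcal S_0$. For $k\ge1$, write $S=F(X_k,Q_0)$ with $F\in\mathcal F$, $Q_0\in\mathcal S_{k-1}$ and $H_F(X_k,Q_0)\le0$. By induction there is a chain $Q_0\sqsubseteq\dots\sqsubseteq Q_{k-1}$ with $Q_{k-1}\in\mathcal T_{k-1}$. Put $R_i=F(X_k,Q_i)$ for $0\le i\le k-1$.

By (a), we have $S=R_0\sqsubseteq\dots\sqsubseteq R_{k-1}$. By (b), we have $H_F(X_k,Q_{k-1})\le\dots\le H_F(X_k,Q_0)\le0$, and so $R_{k-1}\in\mathcal U_k$. Now (3) supplies a state $R_k\in\mathcal T_k$ with $R_{k-1}\sqsubseteq R_k$. ∎

To finish, apply Lemma 4.3 to a state $S\in\mathcal S_n$ with $G(S)=\mathrm{OPT}$, and apply (c) to each of the $n$ links. By (1), the last state $R_n\in\mathcal T_n$ satisfies

$$G(R_n)\le\Delta^{gn}\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}$$

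for minimization, and

$$G(R_n)\ge\Delta^{-gn}\,\mathrm{OPT}\ge\mathrm{OPT}/(1+\varepsilon)$$

for maximization. The output state lies in $\mathcal S_n$ and is at least as good as $R_n$. If every state is stored with the predecessor and the transition that produced it, we also recover a feasible sequence of transitions leading to the output. Together with Lemma 4.1, this proves Theorem 3.2. ∎

## 5 Discussion of the proof

The table lists the steps of the error analysis in [10] and what becomes of them here.

| Step in [10] | Here |
|---|---|
| Finite partial orders have maximal elements (Proposition 2.1(i)) | Not needed |
| Closeness parameters multiply (Proposition 4.2) | Not needed |
| Undominated states have undominated predecessors (Lemma 4.7) | Not needed |
| Induction over undominated states, with two cases (Lemma 4.8) | Induction over all states, with no cases (Observation 4.2, Lemma 4.3) |
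| Passage to an undominated optimal state | Not needed |

The saving comes from never compressing a chain into a single comparison. Such a compression is impossible in general. For example, take $D=[1,1]$ and $\Delta=5/4$. Let $S\preceq_{qua}S'$ mean $s'_1\le s_1$, and let $S\preceq_{dom}S'$ mean $s'_1\le s_1$ and $s'_2\le s_2$. These are the orders used for total late work in Section 8.5 of [10]. Then

$$[100,4]\;\preceq_{dom}\;[1,4]\;\preceq_\Delta\;[1,5],$$

but the last state neither dominates the first nor is $[D,\Delta^2]$-close to it. This does no harm in Section 4, where feasibility and objective value are carried along one link at a time.

The proof also uses less than DP-benevolence provides. Each run needs Conditions C.1–C.3 for only one value of $\Delta$. We never use that $\preceq_{dom}$ is a partial order, or that $\preceq_{qua}$ extends it. In fact, apart from Observation 4.2, the only property of $\sqsubseteq$ that we use is that it contains $\preceq_\Delta$. Section 4 therefore also proves the following statement, in which dominance does not appear.

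**Corollary 5.1** *Let a DP-simple problem satisfy Condition C.4 for a degree-vector $D$ and a quasi-linear order $\preceq_{qua}$. Suppose that there is a constant integer $g\ge0$ such that, for every $\Delta>1$, the relation $\preceq_\Delta$ is contained in some relation $\sqsubseteq$ on $\mathbb N^\beta$ with properties (a)–(c) of Observation 4.2. Then the problem has an FPTAS.* ∎

The relation $\sqsubseteq$ need not be transitive. It need not be computable either, since the algorithm never consults it.

## 6 Conclusion

We have proved Woeginger's theorem under its original hypotheses by one count of labels and one induction. The three structural conditions of DP-benevolence serve a single purpose in this proof. They place every replacement made during trimming inside a relation that survives transitions, preserves feasibility, and loses at most a factor of $\Delta^g$ in the objective value.

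## References

[1] T. Alon and N. Halman, 2021. Automatic generation of FPTASes for stochastic monotone dynamic programs made easier, *SIAM Journal on Discrete Mathematics 35*, 2679–2722.

[2] R. Bird and O. de Moor, 1997. *Algebra of Programming*, Prentice Hall.

[3] B. Doerr, A. Eremeev, F. Neumann, M. Theile, and C. Thyssen, 2011. Evolutionary algorithms and dynamic programming, *Theoretical Computer Science 412*, 6020–6035. Numbering as in arXiv:1301.4096.

[4] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi, 2014. Fully polynomial time approximation schemes for stochastic dynamic programs, *SIAM Journal on Discrete Mathematics 28*, 1725–1796.

[5] O.H. Ibarra and C.E. Kim, 1975. Fast approximation algorithms for the knapsack and sum of subset problems, *Journal of the ACM 22*, 463–468.

[6] R. Milner, 1971. An algebraic definition of simulation between programs, *Proceedings of the 2nd International Joint Conference on Artificial Intelligence*, 481–489.

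[7] S.-C. Mu, Y.-H. Lyu, and A. Morihata, 2010. Constructing datatype-generic fully polynomial-time approximation schemes using generalised thinning, *Proceedings of the 6th ACM SIGPLAN Workshop on Generic Programming*, 97–108.

[8] G.J. Woeginger, 2000. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?, *INFORMS Journal on Computing 12*, 57–74. Journal version of [10].

[9] R. Rizzi and A.I. Tomescu, 2019. Faster FPTASes for counting and random generation of Knapsack solutions, *Information and Computation 267*, 135–144.

[10] G.J. Woeginger, 2001. When does a dynamic programming formulation guarantee the existence of an FPTAS?, *Electronic Colloquium on Computational Complexity*, Report TR01-084. See also [8].
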